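# Tight Time Bounds under ETH for Query Learning and Dualising Monotone Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the time needed to identify a monotone Boolean function from membership queries (Angluin, 1988). The *size* of a monotone function is the number of terms in its minimal DNF plus the number of clauses in its minimal CNF. A target of size $s$ on $n$ variables can be identified with $(n+1)s$ queries (Gainanov, 1984; Bioch and Ibaraki, 1995). With an NP oracle, the learner can also run in time polynomial in $n$ and $s$ (Bshouty et al., 1996). We ask how much time is needed without that oracle.

**Natural Classes and Hardness.** Under standard assumptions, some concept classes can be learned with polynomially many membership queries but not in polynomial time. Servedio and Gortler (2004) built one from a one-way function. Bhattamishra (2026) gave simpler constructions, from one-way functions and from NP-complete problems. All of these classes were designed to be hard, and Bhattamishra asks whether the same bottleneck occurs in a class of independent interest.

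**Dualisation.** For monotone functions, this question is tied to an old problem. *Monotone dualisation* asks whether a given monotone DNF and a given monotone CNF are equivalent. It is polynomially equivalent to identifying the DNF and CNF of a monotone function by queries (Bioch and Ibaraki, 1995). It is also the decision version of listing the minimal transversals of a hypergraph. See Eiter and Gottlob (1995) and Eiter et al. (2008) for many equivalent problems.

Fredman and Khachiyan (1996) solved instances of size $N$ in time $N^{O(\log N/\log\log N)}$. We know of no later improvement in the order of this exponent, and of no superpolynomial lower bound under a standard assumption.

**Result.** We determine the order of the exponent for both problems, assuming the Exponential Time Hypothesis (ETH). Write

$$\lambda(N)=\sqrt{\frac{\log N}{\log\log N}},$$

and let $N=n+s$ for the learning problem.

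1. Assuming randomised ETH, no randomised learner exactly identifies monotone functions from membership queries in time $N^{o(\lambda(N))}$. This holds however the hypothesis is represented (Thm. 3.3).
2. Assuming ETH, no deterministic algorithm solves monotone dualisation in time $N^{o(\lambda(N))}$. In particular, under ETH the problem is not in P (Thm. 3.4).
3. Unconditionally, both problems can be solved in deterministic time $N^{O(\lambda(N))}$, and the learner makes at most $(n+1)s$ queries (Thm. 3.5).

**Approach.** A learner that knows some terms and clauses of the target has to find a point whose label they leave open. We call this a *gap point*.

For the lower bound, we encode a 3-CNF formula as a monotone CNF whose variables stand for values of blocks of the formula's variables. Such encodings usually have a huge number of spurious minimal true points, which give several values to one block. We use polynomial fingerprints so that two values for one block already satisfy almost everything. Every spurious minimal true point is then short, so there are few of them. The only other minimal true points are the satisfying assignments, and an exact learner has to query them.

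For the upper bound, we show that some gap point has a short description. An online predictor guesses the coordinates in order, and we take the gap point that follows its guesses whenever possible. Each wrong guess is explained by a term or a clause. These explanations intersect one another, which limits the number of mistakes. Moreover, a whole batch of mistakes can be named by one term or clause, unless the batch itself leads directly to a gap point. Balancing the size of a batch against the number of batches gives the square root.

**LLMs.** The proofs and text of this paper were produced by a language model and have not been independently checked.

## 2 Background and Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We identify a point of $\{0,1\}^n$ with the set of its coordinates equal to 1.

### 2.1 Exact learning with membership queries

A learner receives the parameters of a class and an oracle for an unknown member $f$. It *exactly learns* the class if, for every member $f$, with probability at least $2/3$ it outputs a hypothesis equal to $f$ at every point. Our lower bound places no restriction on the form of the hypothesis. Our algorithm is deterministic and outputs the minimal DNF and CNF.

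### 2.2 Complexity background: the Exponential Time Hypothesis

ETH (Impagliazzo and Paturi, 2001) states that, for some $\varepsilon>0$, no deterministic algorithm decides 3-SAT on $r$ variables in time $O(2^{\varepsilon r})$. *Randomised ETH* says the same of bounded-error randomised algorithms. We use one published result about it.

**Theorem 2.1** (Calabro et al., 2008). *Assume randomised ETH. Then no bounded-error randomised algorithm running in time $2^{o(r)}$ distinguishes unsatisfiable 3-CNF formulas on $r$ variables from those with exactly one satisfying assignment.*

### 2.3 Gap points and dualisation

**Definition 2.2.** Let $\mathcal F$ and $\mathcal G$ be families of subsets of $[n]$, called *terms* and *clauses*. The pair is *consistent* if $F\cap G\neq\emptyset$ for all $F\in\mathcal F$ and $G\in\mathcal G$. A *gap point* is a set $z\subseteq[n]$ that contains no term and meets every clause. The size of the instance is $N=n+|\mathcal F|+|\mathcal G|$.

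Monotone dualisation asks whether

$$\bigvee_{F\in\mathcal F}\ \bigwedge_{i\in F}x_i\ \equiv\ \bigwedge_{G\in\mathcal G}\ \bigvee_{i\in G}x_i .$$

If a term $F$ is disjoint from a clause, then the two sides differ at the point $F$. Otherwise the left side implies the right, and they differ exactly at the gap points.

There is a symmetry that we will use several times. A set is a gap point of $(\mathcal F,\mathcal G)$ exactly when its complement is a gap point of $(\mathcal G,\mathcal F)$. The *mirror image* of a definition or argument is obtained by exchanging 0 with 1 and terms with clauses.

## 3 The Complexity of Learning Monotone Functions

We define the class and recall why its query complexity is polynomial. Section 3.3 proves the lower bounds, and Section 3.4 gives the matching algorithm.

### 3.1 The Concept Class $\mathsf{Mon}$

Let $f:\{0,1\}^n\to\{0,1\}$ be monotone. A *minterm* of $f$ is a minimal set on which $f$ is 1. A *prime clause* is the complement of a maximal set on which $f$ is 0. These are the terms and clauses of the minimal DNF and CNF of $f$. Let $\mathrm{size}(f)$ be their total number, and define

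$$\mathsf{Mon}_{n,s}=\{f:\{0,1\}^n\to\{0,1\}\ :\ f\text{ is monotone and }\mathrm{size}(f)\le s\}.$$

Every minterm meets every prime clause, since a true set cannot lie inside a false one.

### 3.2 Polynomial Query Complexity

The following learner is classical (Gainanov, 1984; Bioch and Ibaraki, 1995). We include it because it isolates the expensive step.

**Proposition 3.1.** *Every $f\in\mathsf{Mon}_{n,s}$ can be exactly identified with at most $(n+1)s$ membership queries. The learner is deterministic. It runs in polynomial time apart from at most $s+1$ searches for a gap point, each in a consistent instance of size at most $n+s$.*

*Proof.* Keep a list $\mathcal F$ of minterms and a list $\mathcal G$ of prime clauses, both initially empty. While a gap point $z$ exists, query it.

If $f(z)=1$, go through the elements of $z$ once, deleting each one whose deletion keeps the value 1. The result is a minterm, and it is new because $z$ contains no listed term. If $f(z)=0$, enlarge $z$ in the same way to a maximal false set. Its complement is a prime clause, and it is new because $z$ meets every listed clause.

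There are at most $s$ rounds, each with at most $n+1$ queries. At the end, every point contains a listed term or misses a listed clause, so both lists represent $f$. □

### 3.3 Hardness of Exact Identification under ETH

Let $\Phi$ be a 3-CNF formula on $r$ variables, with $r$ sufficiently large. We call its clauses *constraints*. Remove repeated constraints, and add the constraint $y\vee\neg y$ for every variable $y$. This does not change the satisfying assignments. Number the constraints $1,\dots,M$, where $M\le r^4$. Set

$$\ell=\lceil4\log r\rceil,\qquad m=\lceil(r/\ell)^{1/3}\rceil,\qquad g=\lceil r/(m\ell)\rceil .$$

Let $\mathbb F$ be the field with $2^\ell$ elements, and fix distinct $\alpha_1,\dots,\alpha_M\in\mathbb F$.

**Instance Space.** Split the variables of $\Phi$ into $g$ nonempty blocks of at most $m\ell$ variables each. After padding with zeros, an assignment $w$ to a block is a list of $m$ field elements. We read it as a polynomial over $\mathbb F$ of degree less than $m$. Two different assignments to the same block agree at no more than $m-1$ of the points $\alpha_c$.

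Our monotone function has one variable for each element of

$$V=\{(u,w):u\in[g],\ w\text{ is an assignment to block }u\}.$$

Thus $n=|V|\le g2^{m\ell}$. A full assignment $y$ is encoded by the set $T_y\subseteq V$ of its $g$ block values.

**The Concept.** Let $S_c$ be the set of $(u,w)\in V$ such that $w$ makes some literal of constraint $c$ true. For $c\in[M]$ and $\sigma\in\mathbb F^g$, define

$$G_{c,\sigma}=S_c\cup\{(u,w)\in V:w(\alpha_c)\ne\sigma_u\}.$$

Let $f_\Phi(X)=1$ if and only if $X$ meets every $G_{c,\sigma}$.

Testing equality with a symbol of an error-correcting code is a familiar device in reductions to covering problems; see, for example, Karthik et al. (2019). Here its purpose is to control the number of minimal solutions. Call $X\subseteq V$ *conflicting* if it has two elements from the same block.

**Lemma 3.2.** *Every conflicting minterm of $f_\Phi$ has at most $2m$ elements. The other minterms are exactly the sets $T_y$ for which $y$ satisfies $\Phi$.*

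*Proof.* Say that $X$ *splits at $c$* if it contains elements $(u,w)$ and $(u,w')$ with $w(\alpha_c)\neq w'(\alpha_c)$. In that case $X$ meets $G_{c,\sigma}$ for every $\sigma$. If $X$ does not split at $c$, then some $\sigma$ has $\sigma_u=w(\alpha_c)$ for all $(u,w)\in X$. For this $\sigma$ we have $X\cap G_{c,\sigma}=X\cap S_c$. Hence

$$f_\Phi(X)=1\iff\text{for every }c\in[M],\ X\text{ meets }S_c\text{ or splits at }c. \tag{1}$$

Let $X$ be a conflicting minterm, and take two of its elements from the same block. This pair splits at all but at most $m-1$ values of $c$. For each remaining $c$, at most two elements of $X$ witness the condition in (1). So $X$ has a true subset of size at most $2+2(m-1)=2m$. By minimality, that subset is $X$.

A non-conflicting set splits nowhere, so it is true exactly when it meets every $S_c$. The added constraints force it to have an element in every block. The non-conflicting true sets are therefore the sets $T_y$ with $y$ satisfying $\Phi$. Each is a minterm, because its proper subsets are non-conflicting and miss a block. □

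Every prime clause of $f_\Phi$ is one of the sets $G_{c,\sigma}$. Indeed, a maximal false set lies inside the complement of some $G_{c,\sigma}$, and that complement is false. So $f_\Phi$ has at most $M2^{\ell g}$ prime clauses. By Lemma 3.2, it has at most $(n+1)^{2m}$ conflicting minterms. Put

$$s=(n+1)^{2m}+M2^{\ell g}+n+1,\qquad N=n+s .$$

Then $\log N=O(m^2\ell+r/m)=O(r^{2/3}\log^{1/3}r)$. Since $\lambda(N)\log N=\log^{3/2}N/\sqrt{\log\log N}$, we obtain

$$N=2^{o(r)}\qquad\text{and}\qquad N^{\lambda(N)}=2^{O(r)}. \tag{2}$$

**Theorem 3.3.** *Assume randomised ETH. Then no randomised membership-query learner exactly learns $\mathsf{Mon}_{n,s}$, for all $n$ and $s$, in time $N^{o(\lambda(N))}$, where $N=n+s$.*

*Proof.* Suppose that $\mathcal A$ is such a learner. Given $\Phi$, run $\mathcal A$ with the parameters $n,s$ above, answer its queries by evaluating $f_\Phi$, and stop it if it exceeds its time bound. Accept if some query equals $T_y$ for a satisfying assignment $y$. Each query is handled in time $\mathrm{poly}(N)$, so by (2) the total time is $2^{o(r)}$. An unsatisfiable formula is never accepted.

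Now suppose that $\Phi$ has exactly one satisfying assignment, with encoding $T$. By Lemma 3.2 and the counts above, $f_\Phi\in\mathsf{Mon}_{n,s}$.

Let $f'$ be obtained from $f_\Phi$ by changing the value at $T$ to 0. It is monotone because $T$ is a minterm. A minterm of $f'$ is either a conflicting minterm of $f_\Phi$ or a set $T\cup\{v\}$. A maximal false set of $f'$ is either $T$ or a maximal false set of $f_\Phi$. Hence $f'\in\mathsf{Mon}_{n,s}$ too.

We finish with the coupling argument used by Bhattamishra (2026). Run $\mathcal A$ on $f_\Phi$ and on $f'$ with the same random bits. If the first run never queries $T$, the runs are identical, and at least one of them fails. Each run fails with probability at most $1/3$. So the first run queries $T$ with probability at least $1/3$.

Repeating the procedure a constant number of times contradicts Theorem 2.1. □

For dualisation, neither randomness nor uniqueness is needed. A *transversal* of a hypergraph is a set meeting all of its edges.

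**Theorem 3.4.** *Assume ETH. Then no deterministic algorithm solves monotone dualisation in time $N^{o(\lambda(N))}$. Nor can one list all minimal transversals of a hypergraph in that time, where $N$ is now the total number of vertices, edges and minimal transversals.*

*Proof.* Let $\mathcal G$ consist of the sets $G_{c,\sigma}$, and let $\mathcal F$ consist of the conflicting minterms of $f_\Phi$. Both can be computed in time $2^{o(r)}$, the latter by inspecting all sets of size at most $2m$. The pair is consistent, and its size is at most the number $N$ in (2). It has a gap point exactly when $f_\Phi$ has a minterm outside $\mathcal F$. By Lemma 3.2, this happens exactly when $\Phi$ is satisfiable. The first statement follows from (2).

For the second, run the listing algorithm on $\mathcal G$ for the time it would be allowed if the output were $\mathcal F$. The formula is unsatisfiable exactly when the algorithm halts within this time with output $\mathcal F$. □

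### 3.4 A Matching Algorithm

**Theorem 3.5.** *There is a deterministic algorithm that, given a consistent pair $(\mathcal F,\mathcal G)$ of size $N$, finds a gap point or reports that none exists. It uses time $N^{O(\lambda(N))}$ and polynomial space.*

*Consequently, monotone dualisation can be solved in time $N^{O(\lambda(N))}$. The class $\mathsf{Mon}_{n,s}$ can be exactly learned in deterministic time $N^{O(\lambda(N))}$, where $N=n+s$, with at most $(n+1)s$ membership queries.*

The consequences follow from Section 2.3 and Proposition 3.1, so we prove the first statement.

**Approach.** We show that if there is a gap point, then one can be decoded in polynomial time from $O(\lambda(N)\log N)$ bits. The algorithm tries all such descriptions. Descriptions of $O(\log^2N)$ bits were given by Eiter et al. (2003) and by Kavvadias and Stavropoulos (2003). Describing a labelling by the mistakes of an online learner is a standard idea in sample compression (Floyd and Warmuth, 1995).

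Let $L=\lceil\log N\rceil$, and let $d$ be the least power of two with $d\ge\max\{16,L^{1/4}\}$. Set

$$K=\lceil4L/\log d\rceil,\qquad t=\lceil\sqrt K\,\rceil .$$

Then $K\le L$, $t=\Theta(\lambda(N))$, and $d\log L=O(t)$. Assume from now on that a gap point exists.

**The Canonical Gap Point.** A *predictor* maps each prefix $z_1\cdots z_{v-1}$ to a prediction in $\{0,1,?\}$ for position $v$. The prediction $?$ is an *abstention*. Position $v$ is a *mistake* if the prediction is a bit different from $z_v$. It is a *1-mistake* if $z_v=1$, and a *0-mistake* if $z_v=0$.

A predictor determines a *canonical gap point* $z$, one position at a time. If the prediction is a bit, give $z_v$ that value provided some gap point extends the resulting prefix. Otherwise give it the opposite value. At an abstention, take the smaller value for which some gap point extends the prefix. This construction is used only in the analysis.

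**Lemma 3.6.** *For each 1-mistake $i$ of $z$, there is a clause $G_i$ with $G_i\cap z=\{i\}$. For each 0-mistake $j$, there is a term $F_j$ with $F_j\setminus z=\{j\}$. For every such $i$ and $j$,*

$$i\in F_j\quad\text{or}\quad j\in G_i. \tag{3}$$

*Proof.* Flipping $z$ at a mistake gives a point that has the same earlier coordinates and follows the prediction there. By construction, this point is not a gap point.

For a 1-mistake $i$, the set $z\setminus\{i\}$ contains no term, so it misses a clause $G_i$. Since $z$ meets that clause, $G_i\cap z=\{i\}$. The mirror argument gives $F_j$.

An element of $F_j\cap G_i$ equals $i$ if it lies in $z$, and equals $j$ otherwise. The intersection is nonempty by consistency, which gives (3). □

Fix these choices. We call $G_i\setminus\{i\}$ and $F_j\setminus\{j\}$ the *witness sets*. The point $z$ is 0 throughout a witness set of the first kind, and 1 throughout one of the second kind.

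**The Predictor.** We use a variant of Winnow (Littlestone, 1988) as a subroutine. For $0<\theta<1$, the procedure $\mathsf W(\theta)$ has an *expert* for each pair $(G,i)$ with $i\in G\in\mathcal G$. This expert *covers* the positions in $G\setminus\{i\}$, and its initial weight is 1.

At position $v$, the procedure predicts 0 if the weight of the experts covering $v$ is at least $\theta$ times the total weight. Otherwise it predicts 1. After a 1-mistake, it sets the weights of the experts covering $v$ to zero. After a 0-mistake, it doubles them.

**Lemma 3.7.** *Suppose the predictor uses $\mathsf W(\theta)$ on an interval of positions, where $z$ has $a$ 1-mistakes and $b$ 0-mistakes. Let $J$ be a nonempty set of 1-mistakes of $z$, not necessarily in that interval. Suppose each of the $b$ 0-mistakes lies in $G_i$ for at least $\mu|J|$ of the $i\in J$. Then*

$$a\log\frac1{1-\theta}+b\big(\mu-\log(1+\theta)\big)\le2L .$$

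*Proof.* The initial total weight is at most $N^2\le2^{2L}$. A 1-mistake multiplies it by at most $1-\theta$, and a 0-mistake by at most $1+\theta$.

The experts $(G_i,i)$ with $i\in J$ cover only zeros of $z$, so their weights are never set to zero. On average they are doubled at least $\mu b$ times. Hence $2^{\mu b}\le2^{2L}(1-\theta)^a(1+\theta)^b$, and we take logarithms. □

Our predictor has three stages, and the positions may run out during any of them. The first stage is a weighted form of the frequency rule of Fredman and Khachiyan (1996).

*Stage 1.* A term has weight zero if it contains a position already set to 0. Otherwise its weight is $d^k$, where $k$ is the number of 1-mistakes so far that it contains. Clause weights are the mirror image: zero if the clause contains a position already set to 1, and otherwise $d^k$ with $k$ counting its 0-mistakes.

Position $v$ is *light for terms* if the weight of the terms containing it is at most $1/d$ times the total term weight. *Light for clauses* is defined in the same way. Predict 0 if $v$ is light for terms. Failing that, predict 1 if $v$ is light for clauses. If neither holds, abstain.

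The stage ends as soon as there have been $K$ 1-mistakes or $K$ 0-mistakes. We describe the later stages for the first case. In the second case, the predictor uses their mirror images.

*Stage 2.* Run $\mathsf W(1-4/d)$ until it has made $K+1$ 1-mistakes or $2dL+1$ 0-mistakes.

*Stage 3.* Run $\mathsf W(1/4)$, with fresh weights, on all remaining positions.

The prediction is computable in polynomial time from the instance and the prefix.

**Lemma 3.8.** *The canonical gap point of this predictor has at most $4dL+2$ abstentions. There are $O(t)$ witness sets whose union contains all but at most $3K$ of its mistakes.*

*Proof.* In Stage 1, the total term weight can increase only at a 1-mistake. Such a position is light for terms, so the total grows by a factor of at most $1+(d-1)/d\le2$. It is therefore always at most $2^{L+K}$.

At an abstention the total term weight is positive, and hence at least 1. If $z$ is 0 at that position, the total is multiplied by at most $1-1/d$. Suppose there are $q\ge1$ such positions. Just before the last one,

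$$1\le2^{L+K}(1-1/d)^{q-1},$$

so $q\le1+d(L+K)\le1+2dL$. The same arguments apply to the clause weights and to abstentions where $z$ is 1. The later stages never abstain, so the first claim follows.

Stage 1 has at most $2K$ mistakes. If it never ends, we are done. Otherwise, by symmetry, assume that it ends with a set $I$ of $K$ 1-mistakes. Let $A$ and $B$ be the sets of 1-mistakes and 0-mistakes made after Stage 1. It suffices to cover all of $B$, and all but $K$ elements of $A$.

Let $j\in B$. The only zero of $z$ in $F_j$ is $j$, which comes after Stage 1. So $F_j$ has weight $d^{|F_j\cap I|}$ at the end of that stage, and

$$|F_j\cap I|\le\frac{L+K}{\log d}\le\frac K4+\frac K4=\frac K2 .$$

By (3), it follows that

$$\text{every }j\in B\text{ lies in }G_i\text{ for at least half of the }i\in I. \tag{4}$$

Apply Lemma 3.7 to Stage 3 with $J=I$ and $\mu=1/2$. Both $\log(4/3)$ and $1/2-\log(5/4)$ exceed $1/6$, so that stage has at most $12L$ mistakes. With the stopping rule of Stage 2, this gives $|A|+|B|=O(dL)$.

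*Covering $B$.* By (4) and averaging, for any subset of $B$ some witness set $G_i\setminus\{i\}$ contains at least half of it. So $O(\log L)$ witness sets cover $B$.

*Covering $A$.* Start with $A'=A$. While some $j\in B$ has $|F_j\cap A'|>|A'|/d$, select the witness set $F_j\setminus\{j\}$ and remove its elements from $A'$. This selects $O(d\log L)=O(t)$ sets. If $A'$ ends up empty, all of $A$ is covered.

Otherwise, by (3), every $j\in B$ lies in $G_i$ for at least a $1-1/d$ fraction of the $i\in A'$. Apply Lemma 3.7 to Stage 2, with $J=A'$, $\mu=1-1/d$ and $\theta=1-4/d$. We have

$$\log\frac1{1-\theta}=\log d-2\ge\frac{\log d}2,\qquad\log(1+\theta)=1+\log\Big(1-\frac2d\Big)\le1-\frac2d .$$

The mistake counts of Stage 2 therefore satisfy $a(\log d)/2+b/d\le2L$. So $a\le K$ and $b\le2dL$. The stopping rule of Stage 2 is never triggered, and hence $|A|=a\le K$. □

**Batches of Mistakes.** Naming the remaining $3K$ mistakes individually would cost $O(KL)$ bits, which only recovers the Fredman–Khachiyan bound. The next lemma lets us name them $t$ at a time.

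Let $P$ be a nonempty set of mistakes of one type, and let $p=\max P$. Define its *completion* by

$$z^P=\begin{cases}z\cup\Big(\{p+1,\dots,n\}\setminus\bigcup_{i\in P}G_i\Big)&\text{for 1-mistakes},\\[4pt] z\cap\Big([p]\cup\bigcup_{j\in P}F_j\Big)&\text{for 0-mistakes}.\end{cases}$$

The completion agrees with $z$ on $[p]$. In the first case, its zeros after $p$ are exactly the positions lying in some $G_i$ with $i\in P$. In the second, its ones after $p$ are exactly the positions lying in some $F_j$ with $j\in P$.

**Lemma 3.9.** *Either $z^P$ is a gap point, or there is a set $E\in\mathcal F\cup\mathcal G$ such that $P\subseteq E$ and $z$ is constant on $E\cap[p]$.*

*Proof.* By symmetry, let $P$ consist of 1-mistakes. Since $z^P\supseteq z$, it meets every clause. If it is not a gap point, it therefore contains a term $E$.

For each $i\in P$ we have $z^P\cap G_i=\{i\}$. The term $E$ meets $G_i$, so $i\in E$. Finally, $E\cap[p]\subseteq z^P\cap[p]\subseteq z$. □

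*Proof of Theorem 3.5.* A *hint* is a pair $(S,\beta)$, where $\beta$ is a bit and $S$ is either a singleton or a set

$$(E\setminus\{v\})\cap[p],\qquad E\in\mathcal F\cup\mathcal G,\quad 0\le v,p\le n .$$

There are $N^{O(1)}$ hints. A hint is *correct* if $z$ equals $\beta$ throughout $S$.

A *description* consists of:

- a list of at most $Ct$ hints, for a sufficiently large absolute constant $C$;
- a string of $4dL+2$ bits;
- a stopping position $p\le n$ and a fill bit.

We decode it by setting the positions $v=1,\dots,n$ in order. If $v$ lies in the set of a listed hint, use the bit of the first such hint. Otherwise, if $v>p$, use the fill bit. Otherwise, follow the predictor on the prefix built so far, taking the next unused bit of the string if it abstains.

There are $N^{O(t)}2^{O(dL)}=N^{O(\lambda(N))}$ descriptions. The algorithm decodes each one and tests whether the result is a gap point. This takes the stated time and polynomial space. It remains to show that some description succeeds.

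Let $U$ be the set of at most $3K$ mistakes left uncovered in Lemma 3.8. List the 1-mistakes of $U$ in increasing order. Cut the list into consecutive *batches* of size $t$, followed by a remainder of size less than $t$. Do the same for the 0-mistakes. There are at most $3K/t\le3t$ batches.

If some batch has a completion that is a gap point, let $P^\star$ be such a batch with the smallest last position, and put $p=\max P^\star$. Otherwise put $p=n$. Take the following correct hints.

1. The $O(t)$ witness sets of Lemma 3.8, each intersected with $[p]$.
2. For each batch $P\subseteq[p]$ other than $P^\star$, the set $E\cap[\max P]$ from Lemma 3.9. This set exists because, by the choice of $p$, the completion of $P$ is not a gap point.
3. A singleton for each element of $U\cap[p]$ not yet covered. For each type of mistake, these elements lie in one batch or in the remainder, so there are at most $2t$ in total.

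These $O(t)$ hints lie inside $[p]$ and cover every mistake in $[p]$. Let the bit string list the values of $z$ at those abstentions in $[p]$ that no hint covers, padded arbitrarily. By induction on the position, the decoded point agrees with $z$ on $[p]$. If there is no batch $P^\star$, the decoded point is $z$.

If $P^\star$ consists of 1-mistakes, also include the $t$ hints $(G_i\setminus\{i\},0)$ for $i\in P^\star$, and take fill bit 1. If it consists of 0-mistakes, include the hints $(F_j\setminus\{j\},1)$ for $j\in P^\star$, and take fill bit 0. These hints are correct too. With the bit string chosen by the same rule, the decoded point still agrees with $z$ on $[p]$. After position $p$, it agrees with the completion of $P^\star$. So it equals that completion, which is a gap point. □

## 4 Discussion

Under randomised ETH, monotone functions are a class of independent interest whose membership-query bottleneck is computational. The source of the difficulty is the same as in the constructions of Bhattamishra (2026). The learner can process each answer easily, but it cannot efficiently find the next informative query. An equivalence oracle supplies such a point, and with one, monotone DNFs are learnable in polynomial time (Angluin, 1988).

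The size parameter counts both terms and clauses, and it has to. A learner for all monotone functions must query every minterm and every maximal false set, because changing the value at any one of them leaves the function monotone. So the size is within a factor $n+1$ of the number of queries needed on that target. Theorem 3.5 also shows that the gap between time and queries for this class is at most quasipolynomial.

Several questions remain. Our bounds match only up to a constant factor in the exponent. We do not know whether superpolynomial hardness follows from an assumption weaker than ETH, such as $\mathrm{FPT}\ne\mathrm W[1]$. Finally, Theorem 3.5 applies to monotone functions with small decision trees, but our reduction does not guarantee small trees. We do not know whether that subclass is exactly learnable in polynomial time from membership queries alone.
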